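# Orbit Growth and the Time Complexity of Reasoning in $\mathcal{ALC}$ with $\omega$-Admissible Concrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency of $\mathcal{ALC}(\mathfrak D)$ ontologies is known to be ExpTime-complete for every $\omega$-admissible concrete domain $\mathfrak D$ whose constraint satisfaction problem is in ExpTime. We ask which exponential a given domain requires. Let $g(n)$ be the number of satisfiable complete constraint systems on $n$ variables. For every $\omega$-admissible domain with at least two elements, we prove that every deterministic algorithm needs time $g(\Omega(n))$ on ontologies with $n$ symbols. This bound uses no complexity assumption. If complete systems can be checked in polynomial time, as in all finitely bounded domains, we obtain matching bounds $g(\Theta(n))$ for ontologies of *weight* $n$. The weight is at most quadratic in the size, and equals the size for ontologies with one individual and no universal comparisons between role successors. In terms of weight, the optimal time is $2^{\Theta(n\log n)}$ for the ordered rationals and for Allen's interval algebra, and $2^{\Theta(n^2)}$ for RCC8.

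**Keywords:** Description Logics, Concrete Domains, Time Complexity, Lower Bounds, Orbit Growth

## 1. Introduction

Description logics with *concrete domains* allow an ontology to refer to values such as numbers, time intervals and regions [3, 13]. Over Allen's interval algebra, the inclusion $\mathsf{Workshop}\sqsubseteq\forall\,\mathsf{hasTalk}\ \mathsf{time},\mathsf{time}.\mathsf{during}$ says that all talks of a workshop take place during the workshop. Over the region connection calculus RCC8, the inclusion $\mathsf{Park}\sqsubseteq\exists\,\mathsf{hasLake}\ \mathsf{area},\mathsf{area}.\mathsf{NTPP}$ says that every park has a lake in its interior.

Lutz and Miličić [13] proved that such inclusions can be added to $\mathcal{ALC}$ without losing decidability if the domain is *$\omega$-admissible*. Baader and Rydval [4] obtained such domains from all finitely bounded homogeneous structures, including $\mathfrak Q=(\mathbb Q,<,=,>)$. Borgwardt, De Bortoli and Koopmann [5] then showed that consistency is ExpTime-complete whenever the constraint satisfaction problem of the domain is in ExpTime. Their result has since been extended to expressive cardinality restrictions and nominals [2], and to inverse roles and further domains [8].

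These results assign the same complexity to the temporal example, to the spatial example, and to $\mathcal{ALC}$ without any values. The hardness is inherited from $\mathcal{ALC}$ and says nothing about the domain. On the other side, counting the augmented types of [5] gives $2^{O(n^4)}$ for ontologies with $n$ symbols and binary predicates. It therefore remains possible that concrete domains cost nothing, or that some of them cost much more than others. To our knowledge, this question has not been considered.

We answer it in terms of the *growth* $g(n)$ of the domain, which is the number of satisfiable complete constraint systems on $n$ variables. For a homogeneous structure, this is the number of orbits of $n$-tuples under its automorphism group. We show that time $g(\Omega(n))$ is necessary for every $\omega$-admissible domain with at least two elements. If complete systems can be checked in polynomial time, a refined type elimination runs in time $g(O(n))$. Here $n$ is the *weight* of the ontology, which is its size with an extra charge for multiple individuals and for universal comparisons between role successors. Thus reasoning with RCC8 is provably slower than reasoning with Allen's relations on ontologies of the same weight. With an NP oracle, the upper bound also holds for size in place of weight. For these domains, a lower bound beyond $g(O(n))$ in terms of size would therefore separate P from NP.

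The main difficulty lies in the lower bound. The relations among $n$ values carry $\log g(n)$ bits of information, but we know nothing about which combinations of relations occur, and an ontology of size $O(n)$ has no room to list them. We use hashing to turn these relations into a memory that can hold *every* word of length $\Omega(\log g(n))$. The key of the hash function may itself be too long to be stored in concept names, so we store it in a smaller memory of the same kind.

Using the output of one hash function as the key of the next is an idea from the extractor of Nisan and Zuckerman [15]. Unconditional bounds obtained by simulating alternating machines go back to [6, 9]. Exact running times have been studied for finite constraint networks [11, 12], and the number of complete systems appears in upper bounds for networks of bounded treewidth [7]. These results concern finite networks and do not give our lower bounds for ontologies.

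Three proofs are deferred to the appendix.

## 2. Preliminaries

**Concrete Domains.** A *concrete domain* $\mathfrak D$ is a relational structure with universe $D$. Throughout, $\mathfrak D$ is fixed, has at least two elements, and has a finite non-empty signature of maximal arity $k$. A *constraint system* is a set of atoms $P(v_1,\dots,v_j)$ over variables. It is *satisfiable* if some assignment of values in $D$ makes all atoms true. It is *complete* if, for each arity $j$ in the signature, it contains exactly one atom on each $j$-tuple of its variables. The domain is a *patchwork* if it has the following properties.

- **JEPD:** For each arity $j$ in the signature, the $j$-ary predicates partition $D^j$.
- **JD:** Equality is definable by a quantifier-free formula without equality.
- **AP:** If two finite, complete and satisfiable systems contain the same atoms over their common variables, then their union is satisfiable.

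**Definition 1.** A patchwork is *$\omega$-admissible* if satisfiability of finite systems is decidable and the domain is *compact*, that is, a countable system is satisfiable whenever its finite subsets are. It is *checkable* if satisfiability of finite complete systems is decidable in polynomial time.

A domain is *finitely bounded* if its finite substructures are characterized by finitely many forbidden substructures. Every finitely bounded patchwork is checkable: one tests that the formula from JD defines a congruence on the variables and that the quotient contains no forbidden substructure. The domains $\mathfrak Q$, Allen and RCC8 are $\omega$-admissible and checkable [4, 13].

**Growth.** For $\bar c\in D^n$, let $\mathrm{cs}(\bar c)$ be the set of atoms over $x_1,\dots,x_n$ that $\bar c$ satisfies. By JEPD, these sets are exactly the satisfiable complete systems on these variables. Define
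$$g(n):=|\{\mathrm{cs}(\bar c)\mid \bar c\in D^n\}|,\qquad \mathrm{ext}(n):=\max_{\bar e\in D^n}|\{\mathrm{cs}(\bar e,c)\mid c\in D\}|.$$
The function $g$ is non-decreasing, and $\log g(n)=O(n^k)$, where logarithms are to base 2. Concatenating tuples shows $g(m+n)\ge g(m)g(n)$, and JD gives $g(2)\ge2$. Hence
$$2^{an}g(n)^a\le g(3an)\qquad\text{for all integers }a\ge1.\tag{1}$$
Bounds of the form $g(O(n))$ therefore absorb polynomial overhead and factors $2^{O(n)}$. All hidden constants may depend on $\mathfrak D$.

**Lemma 2.** *If $\mathfrak D$ is a patchwork, then $g(n)\le\mathrm{ext}(n)^n\le g(2n)$.*

*Proof.* Take a satisfiable complete system on $j<n$ variables, and all its satisfiable complete extensions by one variable. Give each extension its own new variable. Applying AP repeatedly, and completing the union by a solution after each step, we obtain a common solution. Pad the values of the $j$ old variables to an $n$-tuple. The values of the new variables then show that there are at most $\mathrm{ext}(n)$ extensions, which proves the first inequality. For the second, fix a maximizing $\bar e$ and choose $n$ further values independently. ∎

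**Ontologies and Their Weight.** We use the logic of [5]. A *feature* $f$ is interpreted as a partial function from the interpretation domain to $D$. A *path* is a feature $f$ or a *role path* $rf$. At an element $d$, these denote the set of $f$-values of $d$ and of the $r$-successors of $d$, respectively. The logic $\mathcal{ALC}(\mathfrak D)$ extends $\mathcal{ALC}$ by *CD-restrictions* $\exists p_1,\dots,p_j.P$ and $\forall p_1,\dots,p_j.P$. They state that some, respectively every, tuple of values of the paths satisfies $P$. An *ontology* $\mathcal O$ consists of a TBox $\mathcal T$ of concept inclusions and an ABox $\mathcal A$ of concept and role assertions. We assume that it mentions at least one individual.

The *size* $|\mathcal O|$ is the number of symbol occurrences, where a name is one symbol. Names are numbered consecutively, so the encoding has $O(|\mathcal O|\log|\mathcal O|)$ bits. Algorithms are deterministic multi-tape Turing machines.

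In *negation normal form* (NNF), the TBox is a single inclusion $\top\sqsubseteq C_{\mathcal T}$, and negation occurs only in front of concept names and predicates. Here $\exists\bar p.\neg P$ stands for $\neg\forall\bar p.P$, and $\forall\bar p.\neg P$ for $\neg\exists\bar p.P$. We write $L$ for a predicate or its negation. The NNF has size $O(|\mathcal O|)$, and $\mathrm{Sub}$ denotes the set of its subconcepts.

**Definition 3.** A *demand with role $r$* is either a concept $\exists r.C\in\mathrm{Sub}$, or a pair $(\exists\bar p.L,i)$ such that $\exists\bar p.L\in\mathrm{Sub}$ and $p_i$ has the form $rf$. A restriction $\forall\bar p.L\in\mathrm{Sub}$ is *lateral* if at least two of its arguments are role paths. These role paths are then also called lateral. The *weight* of $\mathcal O$ is
$$\|\mathcal O\|:=\iota\cdot|\mathcal O|+\lambda,$$
where $\iota$ is the number of individuals and $\lambda$ is the number of pairs $(\delta,rf)$ such that $\delta$ is a demand with role $r$ and $rf$ is lateral.

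We always have $|\mathcal O|\le\|\mathcal O\|=O(|\mathcal O|^2)$. Neither example in the introduction contains a lateral restriction, and neither does $\top\sqsubseteq\exists rf,rf.{<}$. For concept satisfiability w.r.t. a TBox without lateral restrictions, weight and size coincide.

## 3. An Upper Bound for Consistency in $\mathcal{ALC}(\mathfrak D)$

In this section, $\mathfrak D$ is $\omega$-admissible and checkable, and $F$ is the set of features of $\mathcal O$. We modify the type elimination of [5] in two ways. The eliminated objects describe a single element without its successors, and successors are examined separately as far as possible.

A *pattern* on a finite set $X$ of variables is a satisfiable complete system on a subset of $X$, whose members are the *defined* variables. Every partial map from $X$ to $D$ induces a pattern. The *restriction* of a pattern to $Y\subseteq X$ keeps the atoms over $Y$, and a pattern *extends* its restrictions. By AP, patterns on $X$ and $Y$ with the same restriction to $X\cap Y$ have a common extension on $X\cup Y$.

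**Definition 4.** A *type* is a set $t\subseteq\mathrm{Sub}$ that contains $C_{\mathcal T}$, both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions, and that contains neither $\bot$ nor a pair $A,\neg A$. A *profile* is a pair of a type and a pattern on $F$.

An *ABox profile* consists of a type $t_a$ for each individual $a$ and one pattern on all variables $f^a$ with $f\in F$. We require $C\in t_a$ for $C(a)\in\mathcal A$, and $C\in t_b$ whenever $\forall r.C\in t_a$ and $r(a,b)\in\mathcal A$.

To treat named and anonymous elements together, we use *frames* $(\Gamma,o,R,t,\pi)$. Here $\Gamma$ is a set of names, $o\in\Gamma$, $R(r)\subseteq\Gamma$ for each role $r$, $t$ is a type, and $\pi$ is a pattern on $Y:=\{f^u\mid f\in F,\ u\in\Gamma\}$. A profile yields a frame with $\Gamma=\{o\}$ and all $R(r)$ empty. An ABox profile yields one frame for each individual $o$, in which $\Gamma$ is the set of all individuals, $t=t_o$, and $R(r)=\{b\mid r(o,b)\in\mathcal A\}$.

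The *demands of the frame* are those whose concept belongs to $t$. Each such demand $\delta$ will be met by its own successor, whose values are represented by $X_\delta:=\{f^\delta\mid f\in F\}$. Let $\mathrm{var}(f):=\{f^o\}$, and let $\mathrm{var}(rf)$ consist of all $f^u$ such that $u\in R(r)$ or $u$ is a demand of the frame with role $r$.

The *hub* $H$ collects the variables through which successors can influence each other. It consists of $Y$, the sets $\mathrm{var}(rf)$ for lateral $rf$, and the variables $f^\delta$ for all demands $\delta=(\exists\bar p.L,i)$ of the frame with $p_i=rf$.

**Definition 5.** A set $\mathbb S$ of profiles *supports* a frame if there are a pattern $\eta$ on $H$ extending $\pi$ and, for each demand $\delta$ of the frame, a type $t_\delta$ and a pattern $\eta_\delta$ on $H\cup X_\delta$ extending $\eta$, such that the following hold.

1. The type $t_\delta$ and the restriction of $\eta_\delta$ to $X_\delta$ form a profile in $\mathbb S$. If $\delta$ has role $r$, then $t_\delta$ contains every $C$ with $\forall r.C\in t$. If $\delta=\exists r.C$, then $C\in t_\delta$.
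2. For every $\exists\bar p.L\in t$, the pattern $\eta$ defines $\bar v$ and satisfies $L(\bar v)$, where $v_i=f^o$ if $p_i=f$, and $v_i=f^{(\exists\bar p.L,i)}$ if $p_i=rf$.
3. For every $\forall\bar p.L\in t$ and all $v_i\in\mathrm{var}(p_i)$, each of the patterns $\eta,\eta_\delta$ that defines all of $\bar v$ satisfies $L(\bar v)$.

Once $\eta$ is fixed, the choices for different demands are independent.

### 3.1. The Elimination Algorithm

> **Algorithm 1.** *Input:* an $\mathcal{ALC}(\mathfrak D)$ ontology $\mathcal O$, converted to NNF.
>
> 1. Let $\mathbb S$ be the set of all profiles.
> 2. While $\mathbb S$ contains a profile whose frame is not supported by $\mathbb S$, remove this profile.
> 3. Return *consistent* if $\mathbb S$ supports all frames of some ABox profile, and *inconsistent* otherwise.

**Lemma 6 (Soundness).** *If Algorithm 1 returns* consistent, *then $\mathcal O$ has a model.*

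*Proof.* We build a forest in which every node has a supported frame. The roots are the individuals, with the frames found in Step 3. For a node $d$, fix witnesses as in Definition 5 and add a child $d\delta$ for every demand $\delta$ of its frame. This child receives the frame of the profile in Condition 1. In the patterns of $d$, rename $f^o$ to $f^d$ and $f^\delta$ to $f^{d\delta}$.

The sets $H\cup X_\delta$ pairwise intersect in $H$. Hence the patterns $\eta$ and $\eta_\delta$ of $d$ have a common extension $\zeta_d$. Start with the pattern of the ABox profile and visit the nodes in breadth-first order. The variable set of $\zeta_d$ meets the variables treated so far exactly in the set $Y$ of the frame of $d$, and the patterns agree there. We can thus pass to a common extension at each step. By compactness, the union of the resulting chain has a solution.

Interpret $f$ at $d$ by the value of $f^d$, and leave it undefined if this variable is undefined. Interpret $r$ by the role assertions for $r$ and the pairs $(d,d\delta)$ where $\delta$ has role $r$. A concept name holds at $d$ if it belongs to the type of $d$.

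By induction, every concept in the type of $d$ holds at $d$. The Boolean cases follow from Definition 4. Role restrictions follow from Condition 1 and the requirement on ABox profiles, and existential CD-restrictions follow from Condition 2. For $\forall\bar p.L$, every tuple of path values is the value of a tuple $\bar v$ of defined variables with $v_i\in\mathrm{var}(p_i)$. If the restriction is lateral, then $\bar v$ lies in $H$. Otherwise, at most one $v_i$ lies outside $Y$, so $\bar v$ lies in $H$ or in some $H\cup X_\delta$. Condition 3 applies in both cases. The interpretation is therefore a model of $\mathcal O$. ∎

**Lemma 7 (Completeness).** *If $\mathcal O$ has a model, then Algorithm 1 returns* consistent.

*Proof.* Each element of a model has a profile, consisting of the concepts in $\mathrm{Sub}$ that it satisfies and the pattern induced by its values. Let $\mathbb S_0$ be the set of these profiles. The named elements similarly yield an ABox profile.

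Consider one of the resulting frames and an element from which it arises. For each existential restriction in its type, choose witnessing successors in the model. This assigns an element to every demand. The types of these elements and the patterns induced by the actual values satisfy Definition 5 for $\mathbb S_0$. Support is monotone in $\mathbb S$, so no member of $\mathbb S_0$ is removed and Step 3 succeeds. ∎

The running time is analysed in Appendix A.

**Theorem 8.** *Let $\mathfrak D$ be $\omega$-admissible and checkable. Consistency of an $\mathcal{ALC}(\mathfrak D)$ ontology $\mathcal O$ is decidable in time $g(O(\|\mathcal O\|))$. With an NP oracle, it is decidable in time $g(O(|\mathcal O|))$.*

## 4. A Matching Lower Bound

In this section, $\mathfrak D$ is any patchwork. We first show that ontologies of weight $O(n)$ can run programs with $O(n)$ bits and $O(n)$ registers for concrete values. We then show that these registers can store $\Omega(\log g(n))$ bits.

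### 4.1. Machines with Concrete Registers

**Definition 9.** A *$\mathfrak D$-machine* has finitely many states. Its *configurations of dimension* $m>k$ are triples $(q,\beta,\bar c)$ of a state, a word $\beta\in\{0,1\}^m$ and register values $\bar c\in D^m$. Each state carries one of the following instructions.

- *Update:* apply a fixed operation and enter a fixed state. The operation sets $\beta_1$ to 0 or 1, or acts on one of $\beta,\bar c$ by a cyclic shift in either direction or by exchanging the first two entries.
- *Guess:* replace $c_1$ by any element of $D$ and enter a fixed state.
- *Test:* enter one of two states, depending on $\beta_1$ or on a fixed atom over $c_1,\dots,c_k$.
- *Or*, *And:* enter either of two states.
- *Accept*, *Reject:* stop. We assume that there is an accepting state.

The *safe* configurations form the largest set that contains no rejecting configuration, both successors of each of its And-configurations, and some successor of each of its other non-accepting configurations.

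We describe such machines by programs. The word $\beta$ serves as a Turing tape, with each letter encoded by a block of bits. We let the blocks for the letters 0 and 1 differ in exactly one bit. Two adjacent registers can be exchanged by shifting, exchanging the first two entries, and shifting back. Using counters on the tape, a machine can therefore exchange, guess and test registers whose indices are written on the tape. By JD, it can also test them for equality. Any fixed alternating program that uses these operations, $O(n)$ registers and $O(n)$ tape cells is thus a fixed $\mathfrak D$-machine run in dimension $O(n)$.

We represent configurations using concept names $S_q,B_1,\dots,B_m$ and features $f_1,\dots,f_m$. An element *represents* $(q,\beta,\bar c)$ if it satisfies $S_q$, satisfies $B_i$ exactly when $\beta_i=1$, and has $f_i$-value $c_i$ for all $i$.

**Lemma 10.** *For a fixed $\mathfrak D$-machine $M$, one can construct in time polynomial in $m$ a TBox $\mathcal T_{M,m}$ of size $O(m)$ with $O(1)$ demands such that:*

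1. *in every model, each instance of $S_q$ represents a safe configuration with state $q$;*
2. *there is a model whose elements are the safe configurations, each representing itself.*

*If equality is a predicate of $\mathfrak D$, the TBox has no lateral restrictions.*

*Proof.* We express definedness and equality using JEPD and JD, similarly to [5, Section 4]. The inclusions $\top\sqsubseteq\bigsqcup_P\exists f_i,\dots,f_i.P$ make all features total.

For $c\in D$, let $\alpha(c)$ be the set of predicates that hold on $(c,\dots,c)$. For each of the finitely many sets $\alpha$ of this form, take the conjunction of all $\forall\bar p.P$ such that $P\in\alpha$ and all entries of $\bar p$ belong to $\{f,rf'\}$. Let $\mathrm{Copy}(f,rf')$ be the disjunction of these conjunctions. It has constant size.

Suppose that this concept holds at an element with $f$-value $c$, and that an $r$-successor has $f'$-value $c'$. Then all tuples over $\{c,c'\}$ of the same length satisfy the same predicates. Thus $\mathrm{cs}(c,c')=\mathrm{cs}(c,c)$, and $c'=c$ by JD. Conversely, if all $r$-successors have $f'$-value $c$, the disjunct for $\alpha(c)$ holds. If equality is a predicate, we use $\forall f,rf'.{=}$ instead.

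For each state $q$ and possible next state $q'$, take a fresh role $r=r_{q,q'}$. Let $N_{q,q'}$ be the conjunction of $\exists r.S_{q'}$ and the following concepts, according to the instruction of $q$:

- $(B_j\sqcap\forall r.B_i)\sqcup(\neg B_j\sqcap\forall r.\neg B_i)$, whenever the new bit $i$ is the old bit $j$;
- $\forall r.B_1$ or $\forall r.\neg B_1$, if the first bit is set to 1 or 0;
- $\mathrm{Copy}(f_j,rf_i)$, whenever the new register $i$ is the old register $j$.

The TBox contains $S_q\sqsubseteq C_q$, where $C_q$ is given below and $X$ is $B_1$ or the existential CD-restriction expressing the tested atom.

| Instruction | $C_q$ |
|---|---|
| Update, Guess | $N_{q,q'}$ |
| Test | $(X\sqcap N_{q,q'})\sqcup(\neg X\sqcap N_{q,q''})$ |
| Or | $N_{q,q'}\sqcup N_{q,q''}$ |
| And | $N_{q,q'}\sqcap N_{q,q''}$ |
| Accept | $\top$ |
| Reject | $\bot$ |

There are constantly many concepts $N_{q,q'}$, each of size $O(m)$, and the only demands are the concepts $\exists r_{q,q'}.S_{q'}$. The configurations represented in a model have the closure properties in Definition 9, which gives the first statement. For the second, let $r_{q,q'}$ connect each safe configuration with state $q$ to its safe successors with state $q'$. ∎

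### 4.2. Storing Words in Concrete Values

Let $N=O(n^k)$ be the number of atoms over $x_1,\dots,x_{n+1}$. For $\bar e\in D^n$, we identify $\mathrm{cs}(\bar e,c)$ with a word in $\{0,1\}^N$ by listing these atoms lexicographically.

We use a variant of the powering construction of [1]. Let $\gamma$ be least with $2^\gamma\ge4N^2$, and let $p$ be the least prime above $2^\gamma$. By Bertrand's postulate, $p<2^{\gamma+1}$. A *seed* is a pair $(a,u)$ with $0\le a<2^\gamma$ and $u\in\{0,1\}^{\gamma+1}$. It has $\ell:=2\gamma+1=O(\log n)$ bits. It maps $x=x_0\dots x_{N-1}$ to the bit
$$\Big\langle u,\ \mathrm{bin}\Big(\sum_{i<N}x_ia^i\bmod p\Big)\Big\rangle\bmod2,$$
where $\mathrm{bin}$ is the binary representation with $\gamma+1$ bits. A *key* $\kappa$ is a sequence of $b$ seeds, and defines a map $h_\kappa\colon\{0,1\}^N\to\{0,1\}^b$ with one output bit per seed.

The next lemma uses the collision argument of the leftover hash lemma [10] and is proved in Appendix B.

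**Lemma 11.** *If $X\subseteq\{0,1\}^N$ and $|X|\ge2^{b+1}$, then there is a key $\kappa$ of $b$ seeds such that every word in $\{0,1\}^b$ equals $h_\kappa(x)\oplus h_\kappa(x')$ for some $x,x'\in X$.*

Thus two values, compared with a suitable tuple $\bar e$, can store $b$ bits. The same key serves $n$ such pairs, so $nb$ bits can be stored with a key of only $\ell b$ bits. We iterate this saving.

Put $\rho:=\lfloor n/\ell\rfloor$, and assume that $n$ is large enough that $\rho^{k+1}\ge N$. Given $1\le b\le N$, let $b_j:=\lceil b/\rho^j\rceil$, and let $J\le k+1$ be least with $b_J=1$. Since $b_{j+1}=\lceil b_j/\rho\rceil$, we have
$$nb_{j+1}\ge\ell b_j.\tag{2}$$

A *bank* consists of a tuple $\bar e\in D^n$ and pairs $(c_{j,i},c'_{j,i})\in D^2$ for $0\le j\le k+1$ and $1\le i\le n$. It occupies $(2k+5)n$ registers. We define words $W_J,\dots,W_0$, where $W_j$ has length $nb_j$.

- The $i$-th bit of $W_J$ is 1 if $c_{J,i}=c'_{J,i}$, and 0 otherwise.
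- For $j<J$, let $\kappa_j$ be the key formed by the first $\ell b_j$ bits of $W_{j+1}$. These exist by (2). Then $W_j$ is the concatenation, for $i=1,\dots,n$, of the words
$$h_{\kappa_j}\big(\mathrm{cs}(\bar e,c_{j,i})\big)\oplus h_{\kappa_j}\big(\mathrm{cs}(\bar e,c'_{j,i})\big).$$

We call $W_0$ the *content* of the bank. Every bank has a content, whether or not its keys are as in Lemma 11. A machine therefore never needs to check the quality of a key.

Finally, define
$$b(n):=\max\Big\{1,\ \Big\lfloor\frac{\log g(n)}n\Big\rfloor-1\Big\}.$$
Lemma 2 and $\mathrm{ext}(n)\le2^N$ give $b(n)\le N$. Since $\max\{1,\lfloor y\rfloor-1\}\ge y/3$ for all $y\ge0$, we also have
$$n\,b(n)\ge\max\{n,\ \tfrac13\log g(n)\}.\tag{3}$$

**Lemma 12 (Storage).** *For all sufficiently large $n$, the following hold.*

1. *Given $n$, $b$ and a position, a fixed deterministic program computes the bit at this position in the content of a bank, using $O(\log n)$ tape cells.*
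2. *For $b=b(n)$, every word of length $nb$ is the content of some bank.*

*Proof.* A bit of $W_J$ requires one equality test. For a bit of $W_j$ with $j<J$, the program obtains the relevant seed by $\ell$ recursive calls for bits of $W_{j+1}$. It then evaluates the two polynomials modulo $p$ by Horner's rule, reading each coefficient by one test on the registers. All numbers involved have $O(\log n)$ bits and can be computed in this space. The recursion depth is at most $k+1$.

For the second statement, any word $W_J$ can be obtained because $|D|\ge2$. This settles the case $b=1$. Otherwise, Lemma 2 provides $\bar e$ such that $X:=\{\mathrm{cs}(\bar e,c)\mid c\in D\}$ has at least $g(n)^{1/n}\ge2^{b+1}$ elements. Suppose that a target word for $W_j$ is given, where $j<J$. Since $b_j\le b$, Lemma 11 provides a key $\kappa_j$ and pairs on level $j$ that produce this word under $\kappa_j$. Take $\kappa_j$, padded with zeros, as the target for $W_{j+1}$. Proceeding from level $0$ to level $J$ yields the bank. ∎

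### 4.3. Diagonalization

Fix a universal Turing machine $U$ with one two-way infinite tape. If the multi-tape machine with code $e$ halts on $y$ after $t$ steps, then $U$ gives the same answer on $\langle e,y\rangle$ within $C_e(t+|y|+1)^3$ steps, for a constant $C_e$.

For an input $x$, let $Z(t,i)$ be the letter in cell $i$ at time $t$, together with the state if the head is there. A fixed function $\varphi$ satisfies
$$Z(t+1,i)=\varphi\big(Z(t,i-1),Z(t,i),Z(t,i+1)\big).$$
We arrange that $U$ idles after halting, and that $Z(t,0)$ is a special entry $\mathsf{acc}$ exactly if $U$ has accepted by time $t$.

**Lemma 13.** *From $n$, a number $1\le b\le N$ and a word $x$ of length at most $n$, one can construct in time polynomial in $n$ an ontology $\mathcal O(x,n,b)$ with one individual and weight at most $Cn$, where $C$ depends only on $\mathfrak D$ and $U$. For large $n$ and $b=b(n)$, this ontology is consistent iff $U$ accepts $x$ in fewer than $2^\sigma$ steps, where $\sigma:=\lfloor nb/2\rfloor-1$.*

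*Proof.* Encode a pair $(t,i)$ with $0\le t<2^\sigma$ and $|i|<2^\sigma$ by the binary representations of $t$ and $i+2^\sigma$, padded to $nb$ bits. Consider the following machine $M$. It has $x,n,b$ on its tape and two banks in its registers.

First, it guesses the first bank, rejects unless the content encodes $(2^\sigma-1,0)$, and sets $z:=\mathsf{acc}$. It then repeats the following steps, where $(t,i)$ is the content of the first bank.

1. If $t=0$, accept if $z=Z(0,i)$, and reject otherwise.
2. Existentially choose $z_{-1},z_0,z_1$, and reject unless $\varphi(z_{-1},z_0,z_1)=z$.
3. Universally choose $j\in\{-1,0,1\}$.
4. Guess the second bank, and reject unless its content encodes $(t-1,i+j)$.
5. Exchange the banks and set $z:=z_j$.

The numbers $t$ and $i$ are never copied to the tape in full. The comparisons in Step 4 scan the two contents bit by bit with a carry, using Lemma 12(1). In Step 1, a scan determines whether cell $i$ is the initial head position or holds a letter of $x$, and in all other cases $Z(0,i)$ is blank. Hence a dimension $m=O(n)$ suffices.

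Suppose that $t+|i|<2^\sigma$. A configuration at the start of the loop is then safe iff $z=Z(t,i)$. This follows by induction on $t$, as in the simulation of time by alternating space in [6]. All subroutines terminate, a wrong guess in Step 4 is rejected, and a correct guess exists by Lemma 12(2). Consequently, an initial configuration is safe iff $Z(2^\sigma-1,0)=\mathsf{acc}$, whatever its register values are.

Let $\mathcal O(x,n,b)$ consist of $\mathcal T_{M,m}$ and assertions that give one individual the initial state and the initial tape. Its size is $O(n)$ and it has $O(1)$ demands, so its weight is $O(n)$. Lemma 10 gives the equivalence. ∎

**Theorem 14.** *Let $\mathfrak D$ be a patchwork with a finite signature and at least two elements. There is a constant $c>0$ such that every algorithm deciding consistency in $\mathcal{ALC}(\mathfrak D)$ takes, for every sufficiently large $n$, at least $g(\lfloor cn\rfloor)$ steps on some ontology with one individual and with size and weight at most $n$. If equality is a predicate of $\mathfrak D$, this ontology has no lateral restrictions.*

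*Proof.* Let $A$ be such an algorithm. Define a machine $E$ that, on input $y=\langle e,n,b\rangle$ with $n,b$ in binary, constructs $\mathcal O(\langle e,y\rangle,n,b)$, runs $A$ on it, and accepts iff $A$ reports inconsistency.

Now let $e$ be the code of $E$, let $n$ be large, and put $b=b(n)$. This number is part of the input, so $E$ does not have to compute it. The word $x=\langle e,y\rangle$ has length $O(\log n)$, which is at most $n$.

Suppose that $A$ takes $T$ steps on $\mathcal O(x,n,b)$. Then $U$ halts on $x$ within $C_e(T+n^{O(1)})^3$ steps. If this number were below $2^\sigma$, Lemma 13 would imply that the ontology is consistent iff $U$ accepts $x$, that is, iff $A$ reports inconsistency. This is impossible. Using (3), we obtain for large $n$
$$T\ \ge\ (2^\sigma/C_e)^{1/3}-n^{O(1)}\ \ge\ 2^{nb/7}\ \ge\ g(n)^{1/21}\ \ge\ g(\lfloor n/21\rfloor).$$
The ontology has weight at most $Cn$. Taking $C$ to be an integer, the theorem follows with $c=1/(21C)$. The last statement follows from Lemma 10. ∎

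The proof uses neither compactness nor an algorithm for constraint systems. It therefore also applies to domains such as $(\mathbb Z,<,=,>)$.

## 5. The Cost of Specific Concrete Domains

We say that a domain has *optimal time* $2^{\Theta(\psi(n))}$ if some algorithm decides consistency in time $2^{O(\psi(n))}$ on ontologies of weight at most $n$, and every algorithm needs time $2^{\Omega(\psi(n))}$ on them in the worst case, for all large $n$. If equality is a predicate, the bounds below also hold for size in place of weight on ontologies with one individual and no lateral restrictions.

A domain has the *independence property* if there is an atom $\phi(x,\bar y)$ with the following property. For every $n$, there are tuples $\bar e_1,\dots,\bar e_n$ such that each subset of $\{1,\dots,n\}$ has the form $\{i\mid\phi(c,\bar e_i)\}$ for some $c\in D$. The gap in growth rates caused by this property goes back to Macpherson [14]. Our theorems turn it into a gap in running times.

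**Theorem 15.** *Let $\mathfrak D$ be $\omega$-admissible and checkable, with at least two elements.*

1. *If $\mathfrak D$ is finite, the optimal time is $2^{\Theta(n)}$.*
2. *If $\mathfrak D$ is infinite and lacks the independence property, the optimal time is $2^{\Theta(n\log n)}$.*
3. *If $\mathfrak D$ has the independence property, time $2^{\Omega(n^2)}$ is necessary. If moreover all predicates are at most binary, the optimal time is $2^{\Theta(n^2)}$.*

*Proof.* By Theorems 8 and 14, it suffices to estimate $g$. In the first case, $2^{\lfloor n/2\rfloor}\le g(n)\le|D|^n$.

If $D$ is infinite, then $\mathrm{ext}(n)\ge n$ by JD. The Sauer–Shelah lemma [16, 17] states that a family of subsets of an $s$-element set that shatters no set of size $d+1$ has $O(s^d)$ members. Without the independence property, it applies to each of the finitely many atoms $\phi(x,\bar y)$ and the at most $n^k$ parameter tuples taken from $n$ given values. Hence $\mathrm{ext}(n)$ is polynomially bounded, and Lemma 2 gives $g(n)=2^{\Theta(n\log n)}$.

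With the independence property, $\mathrm{ext}(kn)\ge2^n$, so Lemma 2 gives $g(n)=2^{\Omega(n^2)}$. For $k\le2$, we also have $g(n)=2^{O(n^2)}$. ∎

The domains $\mathfrak Q$ and Allen fall under the second case. Indeed, a complete system is determined by the order of $n$ points or $2n$ endpoints, so $g(n)\le(2n)^{2n}$, which excludes the independence property.

RCC8 falls under the third case. Take $n$ disjoint closed discs in the plane and any subset of them. Form a region from a smaller disc inside each chosen disc and one further disc far away. This region partially overlaps exactly the chosen discs.

**Corollary 16.** *The optimal time is $2^{\Theta(n\log n)}$ for $\mathfrak Q$ and Allen, and $2^{\Theta(n^2)}$ for RCC8. Every polynomial-time translation of RCC8 ontologies that preserves consistency and inconsistency has, on inputs of weight at most $n$, worst-case output weight $\Omega(n^2/\log n)$ if the target domain is $\mathfrak Q$ or Allen, and $\Omega(n^2)$ if the target is plain $\mathcal{ALC}$.*

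*Proof.* Let $w(n)$ be the worst-case output weight. Composing the translation with Algorithm 1 decides consistency over RCC8 in time $n^{O(1)}+2^{O(w(n)\log w(n))}$. For plain $\mathcal{ALC}$, we can use a finite domain and obtain $n^{O(1)}+2^{O(w(n))}$. Both bounds must be at least $2^{\Omega(n^2)}$. ∎

Higher arities give further running times. For $j\ge2$, the generic $j$-uniform hypergraph has growth $2^{\Theta(n^j)}$. Similarly, consider the finite structures in which each $(j-1)$-tuple indexes a linear order on the universe. They amalgamate order by order, and there are $(n!)^{n^{j-1}}$ of them on $n$ labelled elements. Their Fraïssé limit therefore has growth $2^{\Theta(n^j\log n)}$. Both structures are finitely bounded and homogeneous, so they yield checkable $\omega$-admissible domains when orbits of tuples are taken as predicates [4]. Hence $2^{\Theta(n^j)}$ and $2^{\Theta(n^j\log n)}$ occur as optimal times for every $j\ge1$.

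It remains to ask whether weight can be replaced by size in the deterministic upper bound. By Theorem 8, it can if $\mathrm P=\mathrm{NP}$. The next result, proved in Appendix C, shows that such an improvement would speed up nondeterministic computation in general.

**Theorem 17.** *Every language in $\mathrm{NTIME}(n^2)$ has a polynomial-time reduction to consistency in $\mathcal{ALC}(\mathfrak Q)$ that maps words of length $n$ to ontologies of size $O(n)$ with one individual. Hence, if consistency in $\mathcal{ALC}(\mathfrak Q)$ is decidable in time $2^{O(|\mathcal O|\log|\mathcal O|)}$, then $\mathrm{NTIME}(n^2)\subseteq\mathrm{DTIME}(2^{O(n\log n)})$.*

## 6. Conclusion

For checkable $\omega$-admissible domains with at least two elements, the time needed to decide consistency of ontologies of weight $n$ is $g(\Theta(n))$. The ExpTime-completeness result of [5] thus covers infinitely many provably different running times, of which exactly three occur for binary signatures. The lower bound holds for every patchwork with a finite signature and at least two elements, and it needs no classification of such structures.

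We have not determined the optimal deterministic time in terms of size when lateral restrictions or many individuals are allowed. For $\mathfrak Q$, our bounds are $2^{\Omega(n\log n)}$ and $2^{O(n^2\log n)}$. Raising the first would separate P from NP, while lowering the second to $2^{o(n^2)}$ would simulate $\mathrm{NTIME}(n^2)$ in deterministic time $2^{o(n^2)}$. We also leave open whether optimal times other than $2^{\Theta(n^j)}$ and $2^{\Theta(n^j\log n)}$ occur. For checkable domains, this is now a question about growth alone.

## A. Omitted Proofs for Section 3

*Proof of Theorem 8.* Correctness follows from Lemmas 6 and 7.

We first show that the patterns on $v$ variables can be listed in time $g(O(v))$. Trying all complete systems could be too slow, so we list the satisfiable ones by induction on $v$. The case $v\le k$ takes constant time. For $v>k$, every atom omits one of $x_1,\dots,x_{k+1}$. A satisfiable complete system is therefore the union of the $k+1$ systems obtained by deleting one of these variables. From the list for $v-1$, we form at most $g(v-1)^{k+1}$ such unions, keep those that are complete and satisfiable, and remove duplicates. Checkability makes each test polynomial. Choosing the defined variables adds a factor $2^v$, and (1) gives the bound.

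There are at most $2^{O(|\mathcal O|)}g(|\mathcal O|)=g(O(|\mathcal O|))$ profiles, and Step 2 performs at most quadratically many support tests in this number. There are $g(O(\iota|\mathcal O|))$ ABox profiles, each with $\iota$ frames.

For every frame and each of its demands,
$$|H|\le\iota|F|+\lambda+O(|\mathcal O|)\qquad\text{and}\qquad|X_\delta|=|F|,$$
so all patterns in Definition 5 have $O(\|\mathcal O\|)$ variables. To test support, we try all $\eta$ and then, separately for each $\delta$, all pairs $(t_\delta,\eta_\delta)$. Since $k$ is fixed, Conditions 2 and 3 involve polynomially many tuples. By (1), the total time is $g(O(\|\mathcal O\|))$.

Finally, the witnesses in Definition 5 have total size polynomial in $|\mathcal O|$. Given $\mathcal O$, a frame and the list $\mathbb S$, support is therefore an NP property. The same holds for the whole of Step 3. With an NP oracle, the algorithm runs in time polynomial in $2^{|\mathcal O|}g(|\mathcal O|)$, which is $g(O(|\mathcal O|))$. ∎

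## B. Omitted Proofs for Section 4

*Proof of Lemma 11.* The assumption implies $b\le N$. Let $x\ne x'$, and choose a seed $(a,u)$ uniformly. The polynomial $\sum_i(x_i-x'_i)Y^i$ is non-zero modulo $p$ and has degree less than $N$. Hence $a$ is a root with probability at most $1/(4N)$. If it is not a root, the two output bits agree for exactly half of the choices of $u$. For a uniform key of $b$ seeds, it follows that
$$\Pr_\kappa\big[h_\kappa(x)=h_\kappa(x')\big]\le2^{-b}\Big(1+\frac1{4N}\Big)^b\le2^{-b}e^{1/4}<\tfrac32\cdot2^{-b}.$$

Now also choose $x,x'\in X$ independently and uniformly. The probability of a collision is less than $1/|X|+\frac32\cdot2^{-b}\le2^{1-b}$. Fix a key $\kappa$ for which it is less than $2^{1-b}$. By the Cauchy–Schwarz inequality, the collision probability is at least $1/|h_\kappa(X)|$, so $|h_\kappa(X)|>2^{b-1}$. For every $z\in\{0,1\}^b$, the sets $h_\kappa(X)$ and $z\oplus h_\kappa(X)$ therefore intersect. ∎

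## C. Omitted Proofs for Section 5

*Proof of Theorem 17.* Fix a nondeterministic machine with two-way infinite tapes that runs in time $O(n^2)$ and idles after accepting. Let $x$ be an input of length $n\ge1$. We first describe its runs by tables, and then express these tables in an ontology.

*Tables.* Divide the tapes into blocks of $n$ cells and the run into phases of $n$ steps. A *table* assigns a word in $\{0,1\}^h$ to each *address* in $\{1,\dots,h\}$, for a sufficiently large $h=O(n)$. An entry can be read in two ways, with default values for ill-formed fields.

- A *list cell* consists of a block and an address. Following the addresses yields an infinite sequence of blocks.
- A *snapshot* consists of a state and, for each tape, the current block, the head position in it, and the addresses of the lists to its left and right.

Thus every snapshot describes a configuration. The addresses $1,\dots,\tau$, with $\tau=O(n)$, are reserved for the snapshots at the phase boundaries.

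For $s<\tau$, *test $s$* reads snapshots $s$ and $s+1$ and the first two cells of each of their lists. For each tape, snapshot $s$ and its first list cells give three consecutive blocks and the addresses of the two remainders. No head leaves these three blocks within $n$ steps. The test tries all sequences of $n$ nondeterministic choices. It succeeds if, for one of them, snapshot $s+1$ has the resulting state and head positions and describes, on each tape, the three resulting blocks with the same two remainder addresses.

Test 1 additionally checks that snapshot 1 is initial for $x$, with all lists starting at a cell that holds a blank block and its own address. Test $\tau$ checks that snapshot $\tau$ is accepting. Each test uses space $O(n)$ and reads at most a constant number $K$ of entries.

If all tests succeed, the snapshots describe an accepting run. Conversely, an accepting run yields such a table, since each phase needs only two new list cells per tape.

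*The ontology.* Let $M$ be the following deterministic $\mathfrak Q$-machine, run in dimension $m=O(n)$. Its first $h$ registers represent the addresses, and its next $K$ registers are *pointers*. Its tape holds $x$, selector bits $E_1,\dots,E_\tau$, and a word $Z_{i,1}\dots Z_{i,h}$ for each pointer $i$. It checks that exactly one selector $E_s$ is set and that each pointer equals an address register. It then runs test $s$. A query for an address is answered by the word of the first pointer equal to that address register. If there is no such pointer, the machine rejects.

By our encoding of tape letters, the $E_s$ and $Z_{i,j}$ can be identified with some of the concept names $B_1,\dots,B_m$. Let $\mathrm{Init}_x$ be the conjunction of literals fixing the initial state and all remaining bits. Take a fresh role $r$ and fresh features $u_{i,j},u'_{i,j}$. The ontology consists of $\mathcal T_{M,m}$ and the assertion that an individual $a$ satisfies all of the following concepts:

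1. $\exists f_j,f_{j+1}.{<}$ for $j<h$, and $\forall f_j,rf_j.{=}$ for $j\le h$;
2. $\forall r.\mathrm{Init}_x$, and $\exists r.E_s$ for $s\le\tau$;
3. $\forall r.\big((Z_{i,j}\sqcap\exists f_{h+i},u_{i,j}.{=})\sqcup(\neg Z_{i,j}\sqcap\exists f_{h+i},u'_{i,j}.{=})\big)$ for $i\le K$ and $j\le h$;
4. $\neg\exists ru_{i,j},ru'_{i',j}.{=}$ for $i,i'\le K$ and $j\le h$.

It has size $O(n)$ and can be constructed in polynomial time.

In a model, all $r$-successors of $a$ share the same $h$ distinct address values by Item 1. By Items 3 and 4, any two pointers with the same value carry the same word, even if they belong to different successors. These words therefore define a partial table, which we complete arbitrarily. By Item 2 and Lemma 10, this table passes every test.

Conversely, suppose that a table passes all tests. For each $s$, take an initial configuration of $M$ that selects test $s$, has address values $1,\dots,h$, and whose pointers and words list the entries read by this test, with repetitions if necessary. These $\tau$ configurations are safe, so they are elements of the model in Lemma 10(2). Interpret $a$ as the first of them, and make all of them its $r$-successors. At each of them, give $u_{i,j}$ the value of pointer $i$ if $Z_{i,j}$ holds, and give this value to $u'_{i,j}$ otherwise. Leave the new features undefined in all other cases. Items 1–3 hold by construction, and Item 4 holds because all words come from one table. ∎
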